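\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage[page]{appendix}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{corollary*}{Corollary}
\newtheorem*{remark*}{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Shat}{\widehat{\mathcal{S}}_{n,s}}
\newcommand{\Dhat}{\widehat{\Delta}_{\mathcal{C},\mathcal{S}}}
\newcommand{\betamin}{\beta_{\min}}
\newcommand{\rS}{r_{\mathcal{S},n}}

\title{Best Subset Selection in Linear Regression:\\ A Short Proof of the Fixed-Design Error Bound}
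\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of Fedotov's bound on the probability that best subset selection misses the true support in fixed-design linear regression. The proof compares the true support with a competitor through their intersection. This leaves two noise terms, one Gaussian and one chi-square, and they are independent. One application of Markov's inequality and a geometric series then complete the argument. No concentration inequality or spectral analysis of the noise terms is needed. The proof also removes a logarithmic term from the sample size condition and lowers the universal constant from $4(3+\sqrt5)\approx 20.94$ to $8$, which is the smallest possible value.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider the linear model
\begin{equation}\label{eq:model}
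    Y = X\beta + W, \qquad W \sim \mathcal{N}(0,\sigma^2 I_n),
\end{equation}
with a deterministic matrix $X\in\RR^{n\times d}$ and $\sigma>0$. The unknown vector $\beta\in\RR^d$ has support $\cS$ of known size $s$, where $1\le s<d$, and we put $\betamin\coloneqq\min_{j\in\cS}|\beta_j|$. Best subset selection returns a set of $s$ columns with the least residual sum of squares,
\begin{equation}\label{eq:selector}
    \Shat \in \underset{\cM\subseteq[d]\colon |\cM|=s}{\arg\min}\ \min_{b\in\RR^s}\ \|Y-X_\cM b\|_2^2 .
\end{equation}
The quantity of interest is the error probability $\Pr\{\Shat\ne\cS\}$.

For Gaussian random designs, \citet{wainwright2009} bounded this probability by comparing $\cS$ with one competitor $\cC$ at a time and grouping the competitors by the number $m=|\cS\setminus\cC|$ of missed variables. For fixed designs, recovery guarantees in terms of a separation margin are due to \citet{shen2013}, \citet{guo2020} and \citet{roy2023}. \citet[Theorem 3.1]{fedotov2026} proved an explicit exponential bound in which the design enters only through a subset-separability parameter. That theorem is the subject of this note. Its proof splits each pairwise error into three events, controls them by a Gaussian tail bound and the two chi-square tail bounds of \citet{laurent2000}, and tunes a threshold to balance the results. The pairwise estimate so obtained carries a side condition on the signal strength.

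The shortest earlier route we know to a theorem of this form is the pairwise bound of \citet[Theorem 1 and Lemma 5]{rad2011}. For submatrices of full column rank, he bounds the probability that $\cC$ is preferred to $\cS$ by
\[
    \exp\left\{\frac m2-\frac{\|v\|_2^2}{(6+4\sqrt2)\,\sigma^2}\right\},
\]
where $v$ is the residual of $X\beta$ after regression on $X_\cC$. He applies Chernoff's method to the exact difference of the residual sums of squares, which is an indefinite noncentral quadratic form. This requires the matrix formula for its moment generating function, a bound on a resolvent, the pairing of the eigenvalues of a difference of two projections to control a determinant, and an optimization over the Chernoff parameter.

We keep Chernoff's method from Rahnama Rad and the grouping of competitors from Wainwright, but we simplify the statistic before taking any expectation. The model $\cS$ absorbs at least as much noise as its submodel $\cS\cap\cC$. Using this one inequality removes the indefinite form. What remains is the noise along $v$ and the noise in a subspace of $\col(X_\cC)$ of dimension at most $m$. Since $v$ is orthogonal to $\col(X_\cC)$, these are independent, and the exponential moment is a product of one-dimensional Gaussian integrals. The subspace itself is familiar: it appears in \citet{wainwright2009} and \citet{fedotov2026}, and it is the range of a ``spurious projection'' in \citet{roy2023}. Our contribution is to use it in this one-sided way, together with independence.

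Section~\ref{sec:setup} fixes the definitions, Section~\ref{sec:results} states the bounds, and Section~\ref{sec:random} records what they give for random designs. The entire proof is in Appendices~\ref{app:lemma} and~\ref{app:theorem}. Appendix~\ref{app:sharp} shows that the constant is optimal.

\subsection*{Notation}

For $\cM\subseteq[d]=\{1,\dots,d\}$, the columns of $X$ and the entries of $\beta$ with indices in $\cM$ form $X_\cM$ and $\beta_\cM$. We write $\Pi_\cM$ for the orthogonal projection onto the column span $\col(X_\cM)$, with $\Pi_\varnothing=0$, and $\Pi^\perp_\cM\coloneqq I_n-\Pi_\cM$. A \emph{competitor} is a set $\cC\subseteq[d]$ with $|\cC|=s$ and $\cC\ne\cS$. The smallest eigenvalue of a symmetric matrix is $\lambda_{\min}(\cdot)$.

\section{Setup}
\label{sec:setup}

We use the quantities of \citet{fedotov2026}. The inner minimum in \eqref{eq:selector} equals $\|\Pi^\perp_\cM Y\|_2^2$, so a competitor $\cC$ can be selected only if
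\[
    \Dhat\coloneqq\|\Pi_\cC^\perp Y\|_2^2-\|\Pi_\cS^\perp Y\|_2^2
\]
is nonpositive. Hence, however ties are broken,
\begin{equation}\label{eq:union}
    \Pr\{\Shat\ne\cS\}\le\sum_{\cC}\Pr\{\Dhat\le0\},
\end{equation}
where the sum runs over the competitors.

The subset-separability parameter is
\[
    \rS\coloneqq\min_{\cC}\lambda_{\min}\left(\frac1n X_{\cS\setminus\cC}^T\Pi_\cC^\perp X_{\cS\setminus\cC}\right)\ge 0,
\]
again with $\cC$ ranging over the competitors. Because $\Pi_\cC^\perp X\beta=\Pi_\cC^\perp X_{\cS\setminus\cC}\beta_{\cS\setminus\cC}$, this definition gives
\begin{equation}\label{eq:separation}
    \|\Pi_\cC^\perp X\beta\|_2^2\ \ge\ n\,\rS\,\|\beta_{\cS\setminus\cC}\|_2^2\ \ge\ n\,\rS\,\betamin^2\,|\cS\setminus\cC| .
\end{equation}
The problem parameters will enter through the single number
\[
    \kappa\coloneqq\frac{\betamin^2}{\sigma^2}\cdot\rS\cdot n .
\]

\section{Fixed-design error probability bounds}
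\label{sec:results}

We begin with one competitor. The following bound, proved in Appendix~\ref{app:lemma}, needs no assumption on ranks or on the strength of the signal.

\begin{lemma}\label{lem:pairwise}
For every competitor $\cC$, with $m=|\cS\setminus\cC|$,
\[
    \Pr\{\Dhat\le0\}\le 2^{m/2}\exp\left\{-\frac{\|\Pi_\cC^\perp X\beta\|_2^2}{8\sigma^2}\right\}.
\]
\end{lemma}

Inserting \eqref{eq:separation} turns the right-hand side into an $m$-th power.

\begin{corollary*}[Lemma~\ref{lem:pairwise}]
For every competitor $\cC$, with $m=|\cS\setminus\cC|$,
\begin{equation}\label{eq:power}
    \Pr\{\Dhat\le0\}\le\bigl(\sqrt2\,e^{-\kappa/8}\bigr)^m .
\end{equation}
\end{corollary*}

The number of competitors with a given $m$ is also at most an $m$-th power, so the sum in \eqref{eq:union} is dominated by a geometric series. This yields the main result, proved in Appendix~\ref{app:theorem}.

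\begin{theorem}\label{thm:main}
For every $n$ and every design $X$,
\begin{equation}\label{eq:all-n}
    \Pr\{\Shat\ne\cS\}\le 3\,s(d-s)\exp\left\{-\frac18\cdot\frac{\betamin^2}{\sigma^2}\cdot\rS\cdot n\right\}.
\end{equation}
In particular, let $\rS>0$, $c\ge8$ and $c_1\in[0,1)$. If
\begin{equation}\label{eq:sample-size}
    n\ge\frac{c}{1-c_1}\cdot\frac{\sigma^2}{\betamin^2}\cdot\frac1{\rS}\cdot\bigl(\ln s+\ln(d-s)\bigr),
\end{equation}
then
\begin{equation}\label{eq:bound}
    \Pr\{\Shat\ne\cS\}\le3\exp\left\{-\frac{c_1}{c}\cdot\frac{\betamin^2}{\sigma^2}\cdot\rS\cdot n\right\}.
\end{equation}
\end{theorem}

\begin{remark*}
Theorem 3.1 of \citet{fedotov2026} asserts \eqref{eq:bound} for a universal constant $c$, equal to $4(3+\sqrt5)$ in his proof. It assumes $\rank(X_\cS)=s$, $\rS>0$, and \eqref{eq:sample-size} with the last factor replaced by
\[
    \max\bigl\{\ln s+\ln(d-s)+\ln\min\{s,d-s\},\ 1\bigr\}.
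\]
This factor is at least $\ln s+\ln(d-s)$, and $4(3+\sqrt5)>8$. So Theorem~\ref{thm:main} contains his theorem, with the same constant, the same prefactor and the same range of $s$ and $c_1$.
\end{remark*}

The term discarded in the proof of Lemma~\ref{lem:pairwise} costs nothing in the constant. Appendix~\ref{app:sharp} shows that \eqref{eq:bound} fails for every $c<8$, even under Fedotov's stronger sample size condition.

\section{Implications for random designs}
\label{sec:random}

Suppose now that $X$ is random and independent of $W$. Since \eqref{eq:all-n} holds for every realization of $X$, the conditioning argument of \citet[Section 4.1]{fedotov2026} applies with no hypothesis left to check. For every $r_0>0$, splitting according to whether $\rS\ge r_0$ gives
\[
    \Pr\{\Shat\ne\cS\}\le3\,s(d-s)\exp\left\{-\frac{\betamin^2\,r_0\,n}{8\sigma^2}\right\}+\Pr\{\rS<r_0\}.
\]
Any lower-tail estimate for $\rS$ can be substituted in the last term.

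The same holds when the search in \eqref{eq:selector} is confined to a fixed family of $s$-element sets containing $\cS$. The sum in \eqref{eq:union} then only loses terms, and the minimum defining $\rS$ may be taken over the competitors in that family.

\section{Conclusion}
\label{sec:conclusion}

The fixed-design error bound rests on one geometric fact: the signal that a competitor misses is orthogonal to every direction in which it can fit noise. Passing through the intersection of the two supports turns this orthogonality into independence and limits the number of relevant directions to $m$. The remaining steps are Markov's inequality and a geometric series, and they give the optimal constant.

\newpage

\begin{appendices}

\section{Proof of Lemma~\ref{lem:pairwise}}
\label{app:lemma}

Dividing $Y$, $\beta$ and $W$ by $\sigma$, we may assume $\sigma=1$. Put
\[
    \cT\coloneqq\cS\cap\cC,\qquad v\coloneqq\Pi_\cC^\perp X\beta,\qquad Q\coloneqq\Pi_\cC-\Pi_\cT .
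\]
The set $\cC$ consists of $\cT$ and $m$ further indices. So $Q$ is the orthogonal projection onto a subspace of $\col(X_\cC)$ of some dimension $k\le m$, and $v$ is orthogonal to this subspace.

Since $X\beta\in\col(X_\cS)$ and $\cT\subseteq\cS$,
\[
    \|\Pi_\cS^\perp Y\|_2^2=\|\Pi_\cS^\perp W\|_2^2\le\|\Pi_\cT^\perp W\|_2^2=\|\Pi_\cC^\perp W\|_2^2+\|QW\|_2^2 .
\]
On the other hand, $\|\Pi_\cC^\perp Y\|_2^2=\|v\|_2^2+2v^TW+\|\Pi_\cC^\perp W\|_2^2$. Subtracting,
\[
    \Dhat\ge\|v\|_2^2+2v^TW-\|QW\|_2^2 .
\]

Because $Qv=0$, the variables $v^TW\sim\mathcal N(0,\|v\|_2^2)$ and $\|QW\|_2^2\sim\chi^2_k$ are independent. A standard normal variable $g$ satisfies $\EE e^{tg}=e^{t^2/2}$ and $\EE e^{g^2/4}=\sqrt2$. Markov's inequality therefore gives
\[
    \Pr\{\Dhat\le0\}
    \le\EE\,e^{-\Dhat/4}
    \le e^{-\|v\|_2^2/4}\cdot\EE\,e^{-v^TW/2}\cdot\EE\,e^{\|QW\|_2^2/4}
    =2^{k/2}e^{-\|v\|_2^2/8},
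\]
and $k\le m$. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:theorem}

There are $\binom sm\binom{d-s}m\le\bigl(s(d-s)\bigr)^m$ competitors with $|\cS\setminus\cC|=m$. By \eqref{eq:union} and \eqref{eq:power},
\[
    \Pr\{\Shat\ne\cS\}\le\sum_{m\ge1}q^m,\qquad\text{where } q\coloneqq\sqrt2\,s(d-s)\,e^{-\kappa/8}.
\]
If $q\le1/2$, the series is at most $2q$. If $q>1/2$, every probability is at most $2q$. As $2\sqrt2<3$, this proves \eqref{eq:all-n}.

Condition \eqref{eq:sample-size} says that $s(d-s)\le e^{(1-c_1)\kappa/c}$. For $c\ge8$, the right-hand side of \eqref{eq:all-n} is then at most $3e^{(1-c_1)\kappa/c-\kappa/c}=3e^{-c_1\kappa/c}$, which is \eqref{eq:bound}. \qed

\section{Optimality of the constant}
\label{app:sharp}

This example is not needed for the theorem. Take $n=d=2$, $s=1$, $\sigma=1$ and $\beta=(1,0)^T$. For $t>0$, let $X$ have columns $x_1=(t^2,t)^T$ and $x_2=(t^2,-t)^T$. Then $\rank(X_\cS)=1$ and
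\[
    \kappa=\|\Pi_{\{2\}}^\perp x_1\|_2^2=\frac{(\det X)^2}{\|x_2\|_2^2}=\frac{4t^4}{1+t^2}=(4+o(1))\,t^2\qquad\text{as }t\to\infty .
\]
The columns have equal length, so the wrong one is strictly preferred exactly when $(x_2^TY)^2>(x_1^TY)^2$, that is, when $Y_1Y_2<0$. Here $Y_1\sim\mathcal N(t^2,1)$ and $Y_2\sim\mathcal N(t,1)$ are independent. The standard normal density is at least $(2\pi)^{-1/2}e^{-(t+1)^2/2}$ on $[-t-1,-t]$, so
\[
    \Pr\{\Shat\ne\cS\}\ge\Pr\{Y_1>0\}\,\Pr\{Y_2<0\}\ge\frac{e^{-(t+1)^2/2}}{2\sqrt{2\pi}}=e^{-(1+o(1))\kappa/8}.
\]
Given $0<c<8$, choose $c_1\in(c/8,1)$. Fedotov's sample size condition here reads $\kappa\ge c/(1-c_1)$, and it holds for large $t$. But $c_1/c>1/8$, so \eqref{eq:bound} fails for large $t$.

\end{appendices}

\end{document}
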